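# The Price of Stale Momentum: Tight Round Complexity of Noiseless FedSMU under Cyclic Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedSMU, each client keeps a private Lion momentum that stays frozen while the client is inactive. The convergence bound stated for FedSMU grows with the participation interval $\tau$, although its experiments show little harm from stale momentum. We determine how far this dependence can be reduced, for a constant server step size and no weight decay. Consider identical smooth non-convex losses, one exact gradient per round, and cyclic participation. For large dimension $d$ and small target $\varepsilon$, the worst-case number of rounds needed to reach $\ell_1$ gradient norm $\varepsilon$ with the best step size is

$$\Theta\Big(\frac{dL\Delta}{\varepsilon^2}\min\Big\{\frac{\tau}{1-\beta_2},\ \Gamma^2\Big\}\Big).$$

The constants are absolute, and $\Gamma$ is an explicit function of the momentum coefficients. It is finite exactly when $\frac1{1-\beta_1}-\frac1{1-\beta_2}<\frac12$. Thus the cost of staleness saturates on one side of this curve and grows linearly on the other. When client gradients deviate from their mean by at most $\zeta$, the transition occurs exactly at $\varepsilon=(\Gamma+1)\zeta$. The $\tau$-free upper bound holds for every participation schedule. The linear slowdown also occurs under uniform sampling of large cohorts when $\beta_1$ is close enough to one.

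## 1 Introduction

In federated learning (FL), a server trains a model with clients that are only occasionally available. FedSMU (Lu et al., 2025) reduces their uploads to one bit per coordinate by splitting the Lion optimizer: clients keep the momentum and send signs, and the server averages the signs. A client's momentum may therefore describe a model that the server left long ago. Lu et al. give two different accounts of this effect.

- **In their theory, staleness is costly.** Their Theorem 4.4 contains the term $6d\tau_{\max}/((1-\beta_2)\sqrt T)$, where $\tau_{\max}$ is the longest participation interval.

- **In their experiments, it is nearly free.** Accuracy changes little with the participation rate (their Table 4), and refreshing the momentum brings small gains (their Table 6).

The usual analysis treats momentum as an estimate of the current gradient. Its error grows with $\tau$, so this analysis cannot tell whether the dependence is real. We instead measure how much gradient a stale momentum can overrule, compared with how much was needed to build it. The resulting ratio $H(\beta_1,\beta_2)$ decides the question.

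Throughout, the server step size is constant and there is no weight decay. The lower bounds use one exact gradient per round, large dimension and small target error. Our contributions are as follows.

- We show that $\tau_{\max}$ can be removed from the convergence bound whenever $H<1$, up to an error floor caused by heterogeneity, noise and local drift. This covers every pair $\beta_1\le\beta_2$ and every schedule.

- We prove a lower bound for identical clients under cyclic participation. It matches the upper bound within absolute constants for **all** $\beta_1,\beta_2,\tau$, and it applies to every step size and every iterate.

- We locate the exact threshold under heterogeneity $\zeta<\varepsilon/2$. The cyclic round complexity is bounded in $\tau$ if $H+2\zeta/\varepsilon<1$, and linear in $\tau$ if $H+2\zeta/\varepsilon>1$.

- We show that uniform sampling of large cohorts does not remove the slowdown when $\beta_2$ is fixed and $\beta_1\to1$.

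## 2 Related Works

**Sign-Based Optimization.** Analyses based on gradient tracking go back to Cutkosky & Mehta (2020) for normalized momentum. Sun et al. (2023) and Jiang & Zhang (2025) use this approach for sign momentum and Lion. Our Theorem 4.3(ii) is a routine version of it. The closest positive results are the Lyapunov analyses of Lion (Chen et al., 2023) and Distributed Lion (Liu et al., 2024), which take $\beta_1<\beta_2$ and have no inactive clients. Our Lemma A.1 is related to these analyses. Its $\ell_1$ condition is the classical multiplier condition of Zames & Falb (1968), used in optimization by Lessard et al. (2016). What is new here is its application to stale client state, and the proof that its boundary and its constant give the true round complexity. That heterogeneity biases sign aggregation is known (Chen et al., 2020).

**Partial Participation.** Rodio & Neglia (2024) study the reuse of stale updates, and Otsuka et al. (2025) aggregate cached momenta for robustness. Zaccone et al. (2025) prove limits of linear momentum methods under cyclic participation with heterogeneous clients. Our main lower bound needs no heterogeneity: any one client could solve the problem, and the delay comes from its own momentum. Building a function around prescribed iterates is a standard device (Cartis et al., 2010). We know of no earlier tight bound on the effect of participation intervals on client-side sign momentum.

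## 3 Proposed Method

### 3.1 Notations and Preliminaries

The objective is $f=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$. We set $x_0=0$ and $\operatorname{sign}(0)=0$.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $T,\ t$ | number of rounds; index $0\le t<T$ |
| $K,\ \eta,\ \gamma$ | local steps; local and server step sizes |
| $\mathcal N_t,\ n$ | active cohort; its fixed size |
| $\beta_1,\beta_2\in[0,1)$ | momentum coefficients |
| $L,\ \Delta,\ \varepsilon$ | smoothness; initial gap; target error |
| $\Psi$ | $\frac1T\sum_{t<T}\mathbb E\lVert\nabla f(x_t)\rVert_1$ |
| $N$ | $dL\Delta/\varepsilon^2$ |

Let $g_t^i$ be the average of the $K$ stochastic gradients on client $i$'s local SGD path. After rescaling the momentum, FedSMU without weight decay is

$$u_t^i=\operatorname{sign}(rM^i+g_t^i),\qquad M^i\leftarrow\beta_2M^i+g_t^i,\qquad x_{t+1}=x_t-\frac\gamma n\sum_{i\in\mathcal N_t}u_t^i, \tag{1}$$

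where

$$r=\frac{\beta_1(1-\beta_2)}{1-\beta_1}.$$

Each $M^i$ starts at zero and changes only when $i$ is active. We call $u_t^i$ a *vote*.

Schedules are independent of the gradient noise. In the *cyclic* schedule, $m=n\tau$ and $\tau$ fixed cohorts take turns. Under *uniform sampling*, the cohorts are independent uniform $n$-subsets and $\tau=m/n$.

### 3.2 Overruling Fresh Gradients

Consider one coordinate with $\beta_1=\beta_2=0.9$, so that $r=0.9$. A client that reads the gradients $+10$ and then $-8$ votes $+1$ twice. The second vote is wrong, but the net first-order progress is $10-8>0$, however long the client waited.

Now take $\beta_1=0.95$ and $\beta_2=0.9$, so that $r=1.9$. The gradients $+10,-18$ also produce two positive votes, and the net progress is negative.

More generally, a momentum $M$ can overrule a gradient close to $-rM$, after which it is close to $(\beta_2-r)M$. Repeating this gives a geometric series.

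**Definition 3.1 (Overrule index).** Let

$$H=r\sum_{k\ge0}|\beta_2-r|^k\in[0,\infty].$$

Set $\Gamma=\frac{1+H}{1-H}$ if $H<1$, and $\Gamma=\infty$ otherwise.

Since $r-\beta_2=\frac{1-\beta_2}{1-\beta_1}-1$, we have $H=\beta_1$ when $\beta_1\le\beta_2$. Otherwise $H=\beta_1(1-\beta_2)/(1+\beta_2-2\beta_1)_+$. Consequently,

$$H<1\quad\Longleftrightarrow\quad\frac1{1-\beta_1}-\frac1{1-\beta_2}<\frac12. \tag{2}$$

### 3.3 Proposed Hard Instances

Our instances are sums of planar functions. In each plane, one coordinate advances at constant speed and acts as a clock. The gradient in the other coordinate plays a periodic signal. Different planes play different shifts of the signal, so the full gradient is large at every iterate.

**Definition 3.2 (Signal).** A *signal* is a $C^1$ function $h:\mathbb R\to\mathbb R$ with an integer period $P$.

1. Its *mass* is $\frac1P\sum_{t=0}^{P-1}|h(t)|$.
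2. It has *slope* at most $b$ if, for some $R\ge1$, we have $|h|\le bR$ and $|h'|\le b$, and $h'$ is $(b/R)$-Lipschitz.
3. Given numbers $u_{t,j}\in[-1,1]$ for $t\ge0$ and $0\le j<P$, it has *work* at most $W$ if
$$\sup_{t,j}\sum_{l<t}\big(h(l+j)u_{l,j}-W\big)<\infty.$$

Unless stated otherwise, $u_{t,j}$ is the vote in round $t$ of the cyclic schedule when the cohort of each round $l$ reads the gradient $h(l+j)$.

Mass controls the gradient norm, slope controls smoothness, and work controls the decrease of the objective. A hard signal has large mass, small slope and small work.

## 4 Theoretical Results on Convergence

**Assumption 4.1 (Smoothness and heterogeneity).** Each $F_i$ is $L$-smooth in the Euclidean norm, $f(0)-\inf f\le\Delta$, and $\|\nabla F_i(x)-\nabla f(x)\|_1\le\zeta$ for all $i,x$.

**Assumption 4.2 (Gradient oracle).** Stochastic gradients are conditionally unbiased, with variance at most $\sigma^2$ and Euclidean norm at most $G$.

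Write

$$\bar\zeta=\zeta+\sqrt d\,\Big(\frac{\sigma}{\sqrt K}+L\eta(K-1)G\Big),\qquad S=\min\Big\{\frac\tau{1-\beta_2},\ \Gamma^2\Big\}.$$

*Noiseless FedSMU* means (1) with $K=1$ and $\sigma=0$. Then $\bar\zeta=\zeta$ and the value of $G$ plays no role. All our hard instances have bounded gradients.

**Theorem 4.3 (Upper bounds).** *Let Assumptions 4.1 and 4.2 hold.*

*(i) If $H<1$, then for every schedule,*

$$\Psi\le\Gamma\Big(\frac\Delta{\gamma T}+\frac{L\gamma d}2\Big)+(\Gamma+1)\bar\zeta.$$

*(ii) Suppose that consecutive visits of each client are at most $\tau$ rounds apart, or that sampling is uniform. Then for all $\beta_1,\beta_2$,*

$$\Psi\le\frac\Delta{\gamma T}+\frac{5L\gamma d\,\tau}{2(1-\beta_2)}+2\bar\zeta.$$

*In particular, for the schedules in (ii) and $\bar\zeta=0$, the best $\gamma$ gives $\Psi\le\varepsilon$ once $T\ge10SN$.*

*Proof.* See Appendix A. □

*Remark 4.4.* The bound stated by Lu et al. has no heterogeneity term, but one is necessary. Take three scalar losses with derivatives $10,-1,-1$ on $[0,\infty)$, smoothly flattened to the left. Under full participation the iterates move right forever, while $f'=8/3$. This is the known bias of sign aggregation. None of our proofs uses their theorem.

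**Theorem 4.5 (Matching lower bound).** *There is an absolute constant $c>0$ with the following property. Let $\beta_1,\beta_2\in[0,1)$, let $n,\tau\ge1$ be integers, and suppose that*

$$d\ge\frac{16\tau^2}{1-\beta_2},\qquad N\ge N_0(\beta_1,\beta_2,\tau).$$

*For every $\gamma>0$ and $T\le cSN$, there is an instance of Assumption 4.1 with identical clients on which noiseless FedSMU with the cyclic schedule satisfies*

$$\|\nabla f(x_t)\|_1>\varepsilon\qquad\text{for all }t<T. \tag{3}$$

*Proof.* See Appendix B. □

*Remark 4.6.* In this setting the round complexity is therefore $\Theta(SN)$. If (2) holds, increasing $\tau$ beyond $(1-\beta_2)\Gamma^2$ costs at most a constant factor. If (2) fails, including on its boundary, the best rate is of order $\sqrt{dL\Delta\tau/((1-\beta_2)T)}$.

**Theorem 4.7 (Sharp threshold under heterogeneity).** *Fix $\beta_1,\beta_2$ and $\alpha\in[0,\frac12)$. Consider noiseless FedSMU under Assumption 4.1 with $\zeta=\alpha\varepsilon$.*

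*(i) If $H+2\alpha<1$, then for $T\ge8N/(1-H-2\alpha)^2$ a single step size gives $\Psi\le\varepsilon$ for every schedule.*

*(ii) If $H+2\alpha>1$, there are $c',C'>0$, depending only on $\beta_1,\beta_2,\alpha$, with the following property. Let $\tau\ge C'$, $d\ge C'\tau$ and $N\ge N_0(\beta_1,\beta_2,\alpha,\tau)$. For every $n$, $\gamma$ and $T\le c'\tau N$, some instance satisfies (3) under the cyclic schedule.*

*The order $\tau N$ in (ii) is attained by Theorem 4.3(ii).*

*Proof.* See Appendix C. □

**Theorem 4.8 (Uniform sampling).** *Fix $\beta_2$. There is $c''=c''(\beta_2)>0$ with the following property. Let $\tau\ge100$ be an integer, $d\ge22\tau/(1-\beta_2)$, $N\ge N_0(\beta_2,\tau)$ and $r\ge1000$. For every $\gamma$ and $T\le c''\tau N$, there is an instance of Assumption 4.1 with identical clients, chosen before the sampling, on which noiseless FedSMU under uniform sampling satisfies (3) with probability tending to one as $n\to\infty$.*

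*Proof.* See Appendix D. □

*Remark 4.9.* The constants in Theorem 4.8 do not depend on $\beta_1$. For fixed $\beta_2$ and large $T$, it therefore covers the choice $1-\beta_1=O(1/\sqrt T)$ in the theorem statement of Lu et al.

## 5 Discussion

### 5.1 Staleness vs. Momentum Coefficients

Table 2 evaluates the formulas. We ran no training experiments.

Table 2: Worst-case effect of staleness on noiseless FedSMU.

| $(\beta_1,\beta_2)$ | Source | $H$ | $\Gamma$ | $\tau$-free targets |
|---|---|---|---|---|
| (0.9, 0.9) | FedSMU on CIFAR | 0.9 | 19 | $\varepsilon>20\zeta$ |
| (0.95, 0.95) | FedSMU on Shakespeare | 0.95 | 39 | $\varepsilon>40\zeta$ |
| (0.9, 0.99) | Lion default | 0.9 | 19 | $\varepsilon>20\zeta$ |
| (0.91, 0.9) | nearby choice | 1.1375 | ∞ | none |

The reported FedSMU settings satisfy (2), which is consistent with their insensitivity to the participation rate. The margin is small: for $\beta_2=0.9$, the boundary is $\beta_1=19/21\approx0.905$.

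Staleness also amplifies heterogeneity. For $\beta_1\le\beta_2$, every target above $2\zeta$ is reachable. Under cyclic participation, however, targets between $2\zeta$ and $2\zeta/(1-\beta_1)$ need a worst-case number of rounds that is linear in $\tau$.

### 5.2 Limitation

The lower bounds concern algorithm (1) on non-convex losses, rather than all FL algorithms. They do not cover weight decay, varying step sizes or $K>1$. The constant $c$ is not optimized, and $N_0$ is not made explicit. We do not claim that the noise term in $\bar\zeta$ is tight. The case $H+2\alpha=1$ with $\alpha>0$ remains open, as does the exact threshold under uniform sampling.

## 6 Conclusion

We determined the round complexity of noiseless FedSMU for identical clients under cyclic participation, in high dimension and for small targets. The participation interval can be removed from its bound exactly when condition (2) holds. With heterogeneous clients, the transition moves to $H+2\zeta/\varepsilon=1$.

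## A Proof of Theorem 4.3

In all appendices, $\beta=\beta_2$, $\lambda=1-\beta_2$ and $\kappa=1-\beta_1$.

*Proof.* Local iterates at which gradients are taken lie within $\eta(K-1)G$ of $x_t$. The $K$ noise terms are martingale differences. Hence $e_t^i=\|g_t^i-\nabla f(x_t)\|_1$ has expectation at most $\bar\zeta$, conditionally on the schedule. By smoothness,

$$\frac1{nT}\sum_{t<T}\sum_{i\in\mathcal N_t}\langle\nabla f(x_t),u_t^i\rangle\le\frac\Delta{\gamma T}+\frac{L\gamma d}2. \tag{4}$$

**(i)** Apply Lemma A.1 to each coordinate of client $i$. Summing over that client's visits,

$$\sum_t\langle\nabla f(x_t),u_t^i\rangle\ge\frac1\Gamma\sum_t\|g_t^i\|_1-\sum_te_t^i\ge\frac1\Gamma\sum_t\|\nabla f(x_t)\|_1-\Big(1+\frac1\Gamma\Big)\sum_te_t^i.$$

Now sum over clients. Every round occurs $n$ times, so (4) gives the claim.

**(ii)** Define weights

$$w_0=\kappa,\qquad w_l=\beta_1\lambda\beta^{l-1}\quad(l\ge1). \tag{5}$$

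They satisfy $\sum w_l=1$ and $\sum lw_l=\beta_1/\lambda$. Suppose an active client's visits took place $0=\ell_0<\dots<\ell_k$ rounds ago. Its vote is the sign of

$$v=\frac{\sum_{l\le k}w_l\,g^i_{t-\ell_l}}{\sum_{l\le k}w_l}.$$

We have $\langle\nabla f(x_t),\operatorname{sign}v\rangle\ge\|\nabla f(x_t)\|_1-2\|v-\nabla f(x_t)\|_1$. Also, $\|\nabla f(x_t)-\nabla f(x_{t-\ell})\|_1\le L\gamma d\ell$.

For bounded intervals, put $\ell_l=l\tau$ for $l>k$. For uniform sampling, define these lags by extending the sampling to negative times. In both cases $\ell_l$ is increasing and $\mathbb E\ell_l\le l\tau$. The truncated weighted mean of the lags is at most $\sum_{l\ge0}w_l\ell_l$, whose expectation is at most $\tau/\lambda$. Therefore

$$\mathbb E\|v-\nabla f(x_t)\|_1\le\bar\zeta+L\gamma d\tau/\lambda,$$

and (4) proves (ii).

For $\bar\zeta=0$, optimizing $\gamma$ in the two bounds gives $\varepsilon\Gamma\sqrt{2N/T}$ and $\varepsilon\sqrt{10\tau N/(\lambda T)}$. □

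**Lemma A.1.** *Let $H<1$. For any finite real sequence $(g_k)$, put $M_{-1}=0$, $v_k=rM_{k-1}+g_k$ and $M_k=\beta M_{k-1}+g_k$. Then*

$$\sum_k g_k\operatorname{sign}v_k\ge\Gamma^{-1}\sum_k|g_k|.$$

*Proof.* Since $M_k=(\beta-r)M_{k-1}+v_k$, we have $r\sum|M_{k-1}|\le H\sum|v_k|$. Substituting $g_k=v_k-rM_{k-1}$ gives

$$\sum g_k\operatorname{sign}v_k\ge(1-H)\sum|v_k|,\qquad\sum|g_k|\le(1+H)\sum|v_k|.\qquad\square$$

## B Proof of Theorem 4.5

**Normalization.** In Appendices B–D, replace each loss $F(x)$ by $F(\gamma x)/(L\gamma^2)$. Votes are invariant under positive scaling, so we may take $L=\gamma=1$. In terms of the original parameters, put

$$a=\frac{\varepsilon}{L\gamma d}.$$

The target becomes $ad$, the permitted gap becomes $Na^2d$, and heterogeneity $\alpha\varepsilon$ becomes $\alpha ad$. We must handle every $a>0$. Let $\delta$ be the absolute constant of Lemma B.2, and use the convention $1/\infty=0$.

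*Proof.* Take $c=\delta/(2\cdot10^5)$ and $N_0\ge8$. By Lemma B.1, we may assume

$$\tfrac1{20}<a<4T/N\le4c\tau/\lambda.$$

Set $\nu=\lceil640a/\delta\rceil$. Then $\nu\le660a/\delta\le\tau/\lambda$. Lemma B.5 gives a signal with $2P\le d$, mass greater than one, slope at most $\delta/(4a)$, and work at most $W=60(1/\Gamma+\lambda\nu/\tau)$.

Using $(z-\delta)_+\le z^2/(4\delta)$, we obtain

$$(4aW-\delta)_+\le\frac{14400\,a^2}{\delta\Gamma^2}+\frac{158400\,\lambda a^2}{\delta\tau}\le\frac{a^2}{cS}.$$

Thus $T(4aW-\delta)_+\le Na^2$, and Lemma B.3 applies. Give its function to all clients. By induction on $t$, the clocks advance by one and the other paired coordinates receive the prescribed gradients and votes. Every iterate therefore has $\ell_1$ gradient norm greater than $ad$.

The gap is at most $Na^2d$ once $N\ge C_h$. For fixed $\beta_1,\beta_2,\tau$, only finitely many values of $\nu$ occur. Hence one $N_0$ works for all step sizes. □

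**Lemma B.1 (Extreme step sizes).** *Let $N\ge8$. If $a\le1/20$ or $T\le Na/4$, there is an admissible instance with identical clients that satisfies (3) under every schedule.*

*Proof.* Use the same scalar function in each coordinate.

If $a\le1/20$, let $\omega=2\pi\lfloor1/(4\pi a)\rfloor\in[\frac1{4a},\frac1{2a}]$ and take $-(2a/\omega)\sin\omega x$. This function is 1-smooth and has gap at most $8a^2$.

If $T\le Na/4$, let the derivative equal $-2a$ on $(-\infty,T]$, rise with slope one to zero, and then stay zero. The gap is $2aT+2a^2\le Na^2$.

In both cases the derivative is $-2a$ at $0,1,\dots,T$. All votes are $-1$, so $x_t=t\mathbf1$ and $\|\nabla f(x_t)\|_1=2ad$. □

**Lemma B.2 (Planar embedding).** *There is an absolute $\delta\in(0,1)$ with the following property. Let $R\ge1$. Suppose $|g|\le\delta R$, $|g'|\le\delta$, and $g'$ is $(\delta/R)$-Lipschitz. Given $u_0,\dots,u_{T-1}\in[-1,1]$, put $y_t=-\sum_{l<t}u_l$. Then there is a $\frac12$-smooth function $\varphi(s,y)$ with bounded gradient such that*

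$$\partial_s\varphi(t,y)<0,\qquad\partial_y\varphi(t,y)=g(t) \tag{6}$$

*for all integers $0\le t\le T$ and all $|y-y_t|\le\frac12$. Moreover,*

$$\varphi(0,0)-\inf\varphi\le R^2+\max_{0\le t\le T}\sum_{l<t}\big(g(l)u_l-\delta\big). \tag{7}$$

*Proof.* Here $C$ denotes absolute constants. Let $Y$ interpolate the $y_t$ linearly and be constant on each side of $[0,T]$. It is 1-Lipschitz. Mollifying at scale $R$ gives a function $Z$ with

$$|Z-Y|\le R,\qquad|Z'|\le1,\qquad|Z''|\le C/R.$$

Fix a smooth compactly supported $\chi$ with $\chi(z)=z$ on $[-2,2]$, and put

$$Q(s,y)=g(s)\,R\,\chi\Big(\frac{y-Z(s)}R\Big).$$

The product rule shows that $|Q|\le C\delta R^2$ and that $\nabla Q$ is bounded and $C\delta$-Lipschitz.

Let $\psi(s)=2\delta s-\frac{3\delta}{2\pi}\sin2\pi s$ for $s\ge0$, and $\psi(s)=-\delta s$ for $s<0$. Its derivative is bounded, is $6\pi\delta$-Lipschitz, and equals $-\delta$ at every integer. Define

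$$\varphi(s,y)=Q(s,y)-\int_0^s(\partial_sQ)(z,Y(z))\,dz+\psi(s).$$

This function is $C\delta$-smooth and has bounded gradient. For $|y-Y(s)|\le1$ we have $Q=g(s)(y-Z(s))$. At the points in (6), therefore,

$$\partial_y\varphi=g(t),\qquad\partial_s\varphi=g'(t)(y-y_t)-\delta<0.$$

Differentiating along the curve $y=Y(s)$ gives

$$\varphi(s,Y(s))-\varphi(0,0)=\int_0^sg(z)Y'(z)\,dz+\psi(s).$$

For $s<0$ this is nonnegative. For $s\ge0$ we have $\psi(s)\ge2\delta s-\delta$, and $\int_l^{l+1}gY'\ge-g(l)u_l-\delta$ for $0\le l<T$. With $t=\min\{\lfloor s\rfloor,T\}$, the right side is thus at least

$$-\sum_{l<t}\big(g(l)u_l-\delta\big)-\delta R-\delta.$$

Moving off the curve at fixed $s$ changes $\varphi$ by at most $2\sup|Q|$. A small enough absolute $\delta$ gives both (7) and $\frac12$-smoothness. □

**Lemma B.3 (Assembly).** *Let $h$ have period $P\le d/2$, slope at most $b$, and work at most $W\ge0$ for given numbers $u_{t,j}$. Suppose*

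$$a\ge\tfrac1{20},\qquad4ab\le\delta,\qquad T(4aW-\delta)_+\le Na^2.$$

*Put $d'=P\lfloor d/(2P)\rfloor$ and $A=ad/d'\in[2a,4a]$. On $d'$ disjoint coordinate pairs, apply Lemma B.2 to $g=Ah(\cdot+j)$ and $u_t=u_{t,j}$, using each shift $j$ equally often. Let $f_0$ be the sum of these functions.*

*Then $f_0$ is $\frac12$-smooth, and its gap is at most $\frac12(N+C_h)a^2d$. Here $C_h$ depends only on $R$ and the supremum in Definition 3.2. If all pairs are at points of (6) with a common $t$, then*

$$\|\nabla f_0\|_1\ge ad\cdot\operatorname{mass}(h).$$

*Proof.* Lemma B.2 applies because $Ab\le\delta$. Let $B$ be the supremum in Definition 3.2. By (7) and $a\ge1/20$, each pair has gap at most

$$R^2+4aB+T(4aW-\delta)_+\le(400R^2+80B+N)a^2.$$

There are at most $d/2$ pairs. Since the shifts occur equally often, the absolute values of the $y$-derivatives sum to $d'A\cdot\operatorname{mass}(h)$. □

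**Lemma B.4 (Pulse signals).** *Let $p,\tau\ge2$ be integers, and let $0<\rho<\min\{r,1+\beta\}$ with $\rho\ne\beta$. Put $q=|\beta-\rho|<1$ and $H_\rho=\rho/(1-q)$. For $k\in\mathbb Z$ define*

$$\mu_k=(\beta-\rho)^{k\bmod p},\qquad z_k=\mu_k-\beta\mu_{k-1},$$

$$h(s)=2p\,z_k\sin^2\frac{\pi(s+\frac12)}\tau\qquad\text{for }s+\tfrac12\in[k\tau,(k+1)\tau].$$

*Call this interval block $k$. The signal $h$ has period $p\tau$ and slope at most $80p/\tau$. After finitely many rounds, every vote in a block with $p\nmid k$ equals $-\operatorname{sign}z_k$. Moreover, $|z_0-1|\le q^{p-1}$ and*

$$\operatorname{mass}(h)=|z_0|+H_\rho(1-q^{p-1}),\qquad\operatorname{work}(h)\le|z_0|-H_\rho(1-q^{p-1}). \tag{8}$$

*Proof.* We have $z_0=1-\beta(\beta-\rho)^{p-1}$, and $z_k=-\rho\mu_{k-1}$ when $p\nmid k$. Thus $|z_k|\le2$. Both $h$ and $h'$ vanish at block boundaries, so the slope bound follows with $R=\tau$.

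For any integer shift, a given client reads $\xi z_k$ for consecutive $k$, with a fixed $\xi>0$. The difference between its momentum and $\xi\mu_k$ is multiplied by $\beta$ at each visit. When $p\nmid k$, the argument of its sign therefore approaches $\xi(r-\rho)\mu_{k-1}$. These limits take finitely many values, all nonzero. Hence the vote is eventually $\operatorname{sign}\mu_{k-1}=-\operatorname{sign}z_k$.

The squared sine averages to $\frac12$ over the integers of a block, and $\sum_{k=1}^{p-1}|z_k|=H_\rho(1-q^{p-1})$. This gives (8). □

**Lemma B.5 (Signals at every time scale).** *For every integer $1\le\nu\le\tau/\lambda$, there is a signal with period at most $8\tau^2/\lambda$, mass greater than one, slope at most $160/\nu$, and work at most $60(1/\Gamma+\lambda\nu/\tau)$.*

*Proof.* **Case 1: $\beta_1\le\beta_2$ or $\nu\ge\tau/4$.** Put

$$P=8\max\{\nu,\tau\},\qquad\theta=\kappa+2\lambda\max\{1,\nu/\tau\}\le3,\qquad h(s)=5\theta+4\cos\frac{2\pi s}P.$$

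The mass is at least $\frac1P\sum_{t<P}h(t)\cos(2\pi t/P)=2$. With $R=P/(2\pi)$, the slope is at most $19/R\le15/\nu$.

Each client samples the cosine at frequency $\omega=2\pi\tau/P\le\pi/4$. Since $|1-\beta e^{-\mathrm i\omega}|\ge\sin\omega\ge4\tau/P$, the weights (5) satisfy

$$\Big|\sum_{l\ge0}w_le^{-\mathrm il\omega}\Big|\le\kappa+\frac{\lambda P}{4\tau}=\theta.$$

Thus $\sum_{l\ge0}w_lh(t-l\tau)\ge\theta>0$ for all $t$. The votes are signs of truncations of this series, so they are eventually all $+1$. The work is therefore at most $5\theta$.

If $\beta_1\le\beta_2$, then $\lambda\le\kappa\le2/\Gamma$, so $5\theta\le30/\Gamma+10\lambda\nu/\tau$. Otherwise $\kappa<\lambda$ and $\nu\ge\tau/4$, so $5\theta\le60\lambda\nu/\tau$.

**Case 2: $\beta_1>\beta_2$ and $\nu<\tau/4$.** Here $r>\beta$. Put $p=\lfloor\tau/\nu\rfloor\ge4$. As $\rho$ increases to $\min\{r,\frac{1+\beta}2\}$, the number $H_\rho$ increases to $\min\{H,1\}$. Choose $\rho>\beta$ below this limit with

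$$1-H_\rho\le(1-H)_++\lambda/p.$$

Then $q\le\lambda/2$, so $2q^{p-1}\le\lambda2^{2-p}\le\lambda/p$.

Take twice the signal of Lemma B.4. Its period is at most $\tau^2$, its mass is at least $7/4$, and its slope is at most $160/\nu$. By (8), its work is at most

$$2\big(1-H_\rho+2q^{p-1}\big)\le2(1-H)_++\frac{4\lambda}p\le\frac4\Gamma+\frac{8\lambda\nu}\tau.\qquad\square$$

## C Proof of Theorem 4.7

*Proof.* **(i)** With the best $\gamma$, Theorem 4.3(i) gives

$$\frac\Psi\varepsilon\le\frac{(1+H)\sqrt{2N/T}+2\alpha}{1-H}\le1.$$

**(ii)** The active clients will read a pulse signal. The global gradient will differ from it in the direction opposite to their votes.

*Step 1: the signal.* Since $\alpha<\frac12$, we have $H>0$. Also $H_\rho\to H$ as $\rho\uparrow\min\{r,1+\beta\}$. Choose $\rho$ as in Lemma B.4 with $H_\rho+2\alpha>1$. This is equivalent to $(1-\alpha)(1-H_\rho)<\alpha(1+H_\rho)$. Hence there is $\theta>0$ with

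$$\theta(1+H_\rho)+\alpha>1,\qquad\theta(1-H_\rho)-\alpha<0. \tag{9}$$

Let $\iota\in(0,\frac14)$ and $\alpha'=\alpha/(1+3\iota)$. Choose a smooth $\chi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[\iota,1-\iota]$. On block $k$ of the pulse signal $h$, put

$$e(s)=\alpha'\operatorname{sign}(z_k)\,\chi\Big(\frac{s+\frac12}\tau-k\Big)\quad\text{if }p\nmid k,$$

and put $e=0$ on the other blocks. For $\tau\ge1/\iota$, the mass $\bar e$ of $e$ is at least $\alpha'(1-1/p)(1-3\iota)$.

Let $\tilde h=\theta h+e$, and measure its work against the votes generated by $h$. Wherever $e\ne0$, it has the sign of $h$ and is eventually opposite to the vote. Hence $\tilde h$ has mass $\theta\operatorname{mass}(h)+\bar e$, and its work is at most $\theta$ times the bound in (8), minus $\bar e$.

By (8) and (9), we can fix $p$ large and $\iota$ small so that, for all $\tau\ge1/\iota$,

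$$\operatorname{mass}(\tilde h)>1+3\iota,\qquad\operatorname{work}(\tilde h)\le0.$$

The slope of $\tilde h$ is at most $C_1/\tau$, where $C_1$ depends only on $\beta_1,\beta_2,\alpha$ and may be enlarged below.

Set $c'=\delta/(16C_1)$ and $C'=\max\{1/\iota,2p\}$. Lemma B.1 handles $a\le1/20$ and $a\ge\delta\tau/(4C_1)$. For the remaining $a$, let $f_0$ be given by Lemma B.3 for $\tilde h$, with $W=0$.

*Step 2: the client losses.* Fix a smooth function $\Omega$ supported in $[-1,1]^2$, with $\|\nabla\Omega\|_1\le1$ and $\nabla\Omega(0)=(0,1)$. To obtain one, clip $y$ to the interval with endpoints $\pm(\frac12-\|(s,y)\|_\infty)_+$ and mollify at a small scale. The clipped function is 1-Lipschitz in $\ell_\infty$ and equals $y$ near the origin.

In each plane with shift $j$ and prescribed points $(t,y_t)$, define for cohort $i$

$$b_i(s,y)=-\sum_{\substack{0\le t<T\\ t\equiv i\ (\mathrm{mod}\ \tau)}}A\,e(t+j)\;\iota\tau\;\Omega\Big(\frac{s-t}{\iota\tau},\frac{y-y_t}{\iota\tau}\Big).$$

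The loss of cohort $i$ is $f_0$ plus these functions, summed over the planes.

For a fixed $i$, the summands have disjoint supports. Thus $\|\nabla b_i\|_1\le A\alpha'$ and $|b_i|\le A\tau$. The Hessian of $b_i$ has norm $O(A/(\iota\tau))$, which is at most $\frac12$ for large enough $C_1$. All client losses are therefore 1-smooth.

At $(t,y_t)$, the active cohort has a negative clock derivative and $y$-derivative $A\theta h(t+j)$. By induction, the algorithm follows the prescribed points.

*Step 3: the global loss.* Each point of a plane lies in the supports of at most $2\iota\tau+1\le3\iota\tau$ of the functions $b_i$. Their average $\bar b$ thus satisfies $\|\nabla\bar b\|_1\le3\iota A\alpha'$. Summing over the planes gives

$$\|\nabla F_i-\nabla f\|_1\le d'A\alpha'(1+3\iota)=\alpha ad,$$

$$\|\nabla f(x_t)\|_1\ge ad\,\big(\operatorname{mass}(\tilde h)-3\iota\big)>ad.$$

The gap of $f$ exceeds that of $f_0$ by at most $2ad\tau\le40\tau a^2d$. It is therefore at most $Na^2d$ once $N\ge C_{\tilde h}+80\tau$. □

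## D Proof of Theorem 4.8

*Proof.* *Step 1: the signal.* Let $p=\lceil10/\lambda\rceil$, so that $10\le\lambda p\le11$. Fix a smooth $\chi$ with values in $[0,1]$, supported in $(0,0.09)$ and equal to one on $[0.02,0.07]$. Define

$$\phi(s)=\sum_{l\in\mathbb Z}\chi(s/\tau-lp),\qquad h=1-\frac{500}\lambda\,\phi.$$

The period is $p\tau\le d/2$. Since $\tau\ge100$, each spike of $\phi$ is nonzero at no more than $\tau/10$ integers and equals one at no fewer than $\tau/25$. Hence $2h$ has mass greater than one and slope at most $C_2/\tau$, with $C_2=C_2(\beta_2)$.

Consider one client that is active independently with probability $1/\tau$ in each round $l<t$, and reads $h(l+j)$ when active. Let $M$ be its momentum before round $t$, and set

$$u_{t,j}=\mathbb E\operatorname{sign}\big(rM+h(t+j)\big).$$

*Step 2: the work is nonpositive.* Suppose $t+j$ lies in a spike, and let $V$ count the client's earlier visits. Unrolling the momentum gives

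$$\lambda M=1-\beta^V-500(X_0+X_1).$$

Here $X_0$ and $X_1$ sum the values of $\phi$ read during the current spike and during earlier spikes, respectively. Each value is discounted by $\beta$ for every later visit before round $t$.

A union bound gives $\Pr(X_0>0)\le0.1$. The expected discount per intervening round is $1-\lambda/\tau$. At least $(lp-1)\tau$ rounds separate the $l$-th previous spike from the present round, so

$$500\,\mathbb EX_1\le50\sum_{l\ge1}e^{-\lambda(lp-1)}<0.01.$$

Also $\mathbb E\beta^V=(1-\lambda/\tau)^t\le0.01$ for $t\ge5\tau/\lambda$. For such $t$, Markov's inequality shows that $\lambda M\ge\frac12$ with probability at least $0.86$. On that event, $r\ge1000$ gives $rM+h(t+j)\ge1$. Hence $u_{t,j}\ge0.7$.

Over any later full period, therefore,

$$\sum_t h(t+j)\,u_{t,j}\le p\tau-\frac{500}\lambda\cdot0.7\cdot\frac\tau{25}\le-\frac{3\tau}\lambda.$$

So $2h$ has work at most zero for these $u_{t,j}$. The supremum in Definition 3.2 is bounded in terms of $\beta_2$ and $\tau$ alone.

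*Step 3: the random trajectory.* Set $c''=\delta/(16C_2)$. Lemma B.1 handles $a\le1/20$ and $a\ge\delta\tau/(4C_2)$. Otherwise, give all clients the function of Lemma B.3 for $2h$ and the numbers $u_{t,j}$, with $W=0$. It is deterministic, does not depend on $n$, and is admissible for $N\ge N_0(\beta_2,\tau)$.

Consider an auxiliary run in which every sampled client is handed the prescribed gradients $2Ah(t+j)$. Its average vote in round $t$ has expectation $u_{t,j}$. That average equals $\tau$ times the mean of $m$ bounded exchangeable variables, each determined by one client's participation history.

As $n\to\infty$ with $m=n\tau$, the histories of any two clients over $T$ rounds converge in law to independent Bernoulli sequences. The variance of each average vote therefore tends to zero. There are finitely many pairs $(t,j)$. With probability tending to one, all auxiliary $y$-coordinates thus stay within $\frac12$ of their prescribed values.

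On this event, (6) and induction show that the real run coincides with the auxiliary run. Lemma B.3 then gives (3). □
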